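# Learning Pareto Frontiers from Noisy Outcomes: Optimal Rates for Stochastic Frontier Estimation with an Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic frontier model, each observation is the best attainable performance, minus a nonnegative inefficiency, plus Gaussian noise. When neither the law of the inefficiency nor the noise variance is known, the frontier can be estimated at a logarithmic rate, but the optimal rate has been open. We determine it. If the inefficiency density is positive at zero and has Hölder smoothness $s\ge0$, the minimax rate is $(\log n)^{-3(s+1)/2}$ for the frontier and $(\log n)^{-3(s+2)/2}$ for the variance. These are the cubes of the previously known rates, and neither improves when the other parameter is revealed. Running the scalar estimator over a net of linear scalarizations recovers a convex Pareto front in any fixed dimension, with unknown noise covariance, at the optimal rate $(\log n)^{-3/2}$. For outcomes uniform on a convex body, the optimal rate is $(\log\log n/\log n)^2$, again with unknown covariance.

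## 1 Introduction

Stochastic frontier analysis infers the limits of attainable performance from units that fall short of those limits and are measured with error [1, 2]. Without noise, one can take a convex or conic hull of the observations [3]. With Gaussian noise that hull is inconsistent, and the usual remedy is a parametric law for the inefficiency. Kneip, Simar and Van Keilegom [4] showed that neither such a law nor the noise variance is needed, and obtained logarithmic rates. To our knowledge, the best possible rates in their model have not been determined.

Cherukuri and Lala [5] study a different task, learning multi-objective rewards from noisy preferences. Their organizing idea is to cover a cone of weight vectors by a net, solve one scalar problem per direction, and assemble a Pareto front from the answers. We apply this idea to noisy outcomes, which they do not consider.

A linear scalarization preserves two features of the problem. The noise stays Gaussian, and the signal stays on one side of a threshold. We prove a sharp stability inequality for such one-sided signals. It settles the scalar frontier problem, and the net carries it to several objectives with no loss in rate.

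### Contributions

- We find the minimax rates for the frontier and the noise variance at every smoothness level. For twice differentiable densities, the frontier rate improves from $(\log n)^{-3/2}$ to $(\log n)^{-9/2}$, and the variance rate from $(\log n)^{-2}$ to $(\log n)^{-6}$. The rates persist when the frontier and the variance depend on inputs.
- We find the minimax rates for a convex Pareto front and the noise covariance when every coordinate is noisy.
- We close the gap left by Brunel, Klusowski and Yang [6] for convex supports, and remove their assumption that the noise law is known.

## 2 Related Work

### 2.1 Frontiers with Unknown Noise

Hall and Simar [7] treat unknown noise whose variance tends to zero. Schwarz and Van Bellegem [8] identify a Gaussian variance when the signal avoids a set of positive measure. Florens, Simar and Van Keilegom [9] study symmetric noise, and Butucea and Matias [10] estimate the noise level without a support restriction.

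The closest work is [4]. For a density with a jump at the frontier, it gives rates $(\log n)^{-1/2}$ for the frontier and $(\log n)^{-1}$ for the variance. With two derivatives, these become $(\log n)^{-3/2}$ and $(\log n)^{-2}$. The model there is multiplicative and becomes ours after taking logarithms.

### 2.2 Supports with Known Noise

Goldenshluger and Tsybakov [11] correct the sample maximum and obtain $(\log n)^{-1/2}$ up to an iterated logarithm, assuming only a lower bound on the mass near the endpoint. Meister [12] uses moments. Brunel, Klusowski and Yang [6] estimate a convex body direction by direction. They prove an upper bound of order $\log\log n/\sqrt{\log n}$ and a lower bound of roughly $(\log n)^{-2}$.

### 2.3 Polynomial and Analytic Methods

Carpentier, Delattre, Roquain and Verzelen [13] estimate the smallest of many Gaussian means when it is shared by many observations. With known variance, they obtain the factor $(\log n)^{-3/2}$ using Chebyshev polynomials. The gain from one-sidedness is therefore present in their work. Our additions are the separation of the frontier from an unknown variance, the exact effect of smoothness, and the multivariate results.

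Combining unbiased estimation of approximants with moment-matching lower bounds goes back to [14]. Cancelling Gaussian noise by imaginary noise is due to Stefanski [15]. Laguerre functions appear in the lower bounds of [16]. The earlier rates in this section are quoted from memory for comparison, and no proof depends on them.

## 3 Preliminaries

### 3.1 Scalarization

The support function of a compact convex set $K\subset\mathbb R^d$ is $h_K(w)=\max_{x\in K}w^\top x$. The outcomes dominated by $K$ form the set $D=K-\mathbb R^d_+$, whose maximal points are the **Pareto front**. By separation,
$$\operatorname{dist}(x,D)=\max_{\|w\|=1,\;w\ge0}\big(w^\top x-h_K(w)\big)_+ .\tag{1}$$
The same formula without the restriction $w\ge0$ gives $\operatorname{dist}(x,K)$.

### 3.2 Statistical Tools

If $\hat H$ is the empirical distribution function of $n$ independent draws from $H$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [17] gives
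$$\mathbb P(\|\hat H-H\|_\infty>t)\le2e^{-2nt^2}.$$

We also use Le Cam's two-point bound [18]. Suppose two parameters are at distance $\Delta$ and their sample laws are within total variation $1/2$. Then every estimator has expected error at least $\Delta/4$ at one of them.

### 3.3 Laguerre Functions

Let $e_j(x)=e^{-x}\mathcal L_j(x)$, where $\mathcal L_j$ is the Laguerre polynomial of degree $j$. For $\kappa>0$, $\operatorname{Re}q\ge0$ and $x\ge0$,
$$\int_0^\infty e^{-qu}e_j(\kappa u)\,du=\frac{q^j}{(q+\kappa)^{j+1}},\qquad |e_j^{(i)}(x)|\le(j+1)^ie^{-x/2}.\tag{2}$$
For the inequality, $e_j^{(i)}(x)$ is $(-1)^ie^{-x}$ times the generalized Laguerre polynomial of degree $j$ and order $i$. That polynomial has modulus at most $\binom{j+i}{i}e^{x/2}$ [19, 22.14.13].

## 4 Problem Formulation

### Observation Model

A scalar model is a triple $M=(\theta,\sigma,F)$. We observe $n$ independent copies of
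$$Y=\theta-U+\sigma Z .$$
Here $\theta$ is the frontier, the inefficiency $U\ge0$ has distribution function $F$, and $Z$ is an independent standard normal. All three components of $M$ are unknown. We write $H_M$ for the distribution function of $Y$.

### Assumptions

Fix $A\ge4$, $\alpha>0$ and $s\ge0$.

- **(A1)** $|\theta|\le A$ and $1/A\le\sigma\le A$.
- **(A2)** *Regular edge.* $F(1)\ge1/A$, and $F(\lambda t)\le A\lambda^\alpha F(t)$ for all $t>0$ and $\lambda\ge1$.
- **(A3)** *Sharp edge.* $U$ has a density $f\le A$ on $[0,\infty)$, with $f\ge1/A$ on $[0,1/A]$. If $s>0$, put $\ell=\lceil s\rceil-1$. We then also require $|f^{(i)}|\le A$ for $i\le\ell$ and $|f^{(\ell)}(u)-f^{(\ell)}(v)|\le A|u-v|^{s-\ell}$.

Let $\mathcal E$ be the class of models satisfying (A1) and (A2), and $\mathcal E_b$ its subclass with $U\le2A$. Let $\mathcal F_s$ be the class satisfying (A1) and (A3).

Under (A3), $\min(t,1/A)/A\le F(t)\le\min(At,1)$. Hence (A3) implies (A2) with $\alpha=1$ and $A^2$ in place of $A$. Assumption (A2) also allows an atom at zero and densities that vanish polynomially there. No moments of $U$ are assumed.

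### Learning Objective

We seek the smallest worst-case expected errors for $\theta$ and $\sigma^2$. Unless stated otherwise, positive constants $c,C$ depend only on $A,\alpha,s,d$ and may change from line to line.

**Geometric Illustration.** Estimating $\mathbb E\cos(tU)$ through Gaussian noise costs about $\exp(t^2)$ samples, which suggests a resolution of $(\log n)^{-1/2}$. Because $U\ge0$, we can use $\cos(t\sqrt U)$ instead. This function is entire in $U$ and bounded where $U$ lives, and it costs only about $\exp(t^{4/3})$ samples. Its first oscillation has length about $t^{-2}$, so the resolution at the frontier is $(\log n)^{-3/2}$.

## 5 Identifiability of the Frontier and the Noise Level

### Observational Closeness

**Definition 5.1.** Two models are *$\eta$-close* if $\|H_{M_0}-H_{M_1}\|_\infty\le\eta$.

### Stability Guarantee

**Theorem 5.2 (Frontier Stability).** *Let $\eta$ be sufficiently small and put $L=\log(1/\eta)$. Any two $\eta$-close models in the indicated class satisfy the following bounds.*

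1. *In $\mathcal E$:* $\ |\theta_0-\theta_1|\le CL^{-3/2}$ *and* $|\sigma_0^2-\sigma_1^2|\le CL^{-3}$.
2. *In $\mathcal F_s$:* $\ |\theta_0-\theta_1|\le CL^{-3(s+1)/2}$ *and* $|\sigma_0^2-\sigma_1^2|\le CL^{-3(s+2)/2}$.
3. *In $\mathcal E_b$:* $\ |\theta_0-\theta_1|\le C(\log L/L)^2$ *and* $|\sigma_0^2-\sigma_1^2|\le C(\log L/L)^4$.

The proof is in Appendices A.1–A.3.

## 6 Sample Complexity of Frontier Recovery

### 6.1 Setup and Assumptions

With $d$ objectives, we observe independent copies of $Y=X+\Sigma^{1/2}Z$, where $Z$ is a standard Gaussian vector independent of $X$.

- **(B1)** The unknown covariance $\Sigma$ has eigenvalues in $[A^{-2},A^2]$.
- **(B2)** $K$ is an unknown compact convex subset of the ball of radius $A$ about the origin.
- **(B3)** $X\in D=K-\mathbb R_+^d$ almost surely, and $h_K(w)-w^\top X$ satisfies (A2) for every unit $w\ge0$.
- **(B4)** $K$ has nonempty interior and $X$ is uniform on $K$.

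The Pareto class $\mathcal P$ is given by (B1)–(B3), and its target is $D$. The convex support class $\mathcal U$ is given by (B1), (B2) and (B4), and its target is $K$. We measure sets in Hausdorff distance and covariances in operator norm.

### 6.2 Theoretical Guarantee

**Theorem 6.1 (Rates of Recovery).** *For all sufficiently large $n$, there are estimators whose worst-case expected errors are at most $C$ times the following.*

| Class | Frontier ($\theta$, $D$ or $K$) | Noise ($\sigma^2$ or $\Sigma$) |
|---|---|---|
| $\mathcal F_s$ | $(\log n)^{-3(s+1)/2}$ | $(\log n)^{-3(s+2)/2}$ |
| $\mathcal P$ | $(\log n)^{-3/2}$ | $(\log n)^{-3}$ |
| $\mathcal U$ | $(\log\log n/\log n)^2$ | no claim |

**Proof Sketch.**

1. **Reduction to Scalar Models:** Each $w^\top Y$ follows a scalar model with frontier $h_K(w)$ and variance $w^\top\Sigma w$.
2. **Fitting the Observed Law:** A minimum-distance fit is $O(n^{-1/4})$-close to the truth with high probability.
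3. **Stability:** Theorem 5.2 converts this closeness into parameter errors.
4. **Assembly:** A net of directions determines the set through (1).

The full proof is in Appendix A.4.

### Lower Bounds and Minimax Optimality

**Theorem 6.2 (Matching Lower Bounds).** *For all sufficiently large $n$, every estimator has worst-case expected error at least $c$ times the corresponding rate in Theorem 6.1. For $\mathcal P$ we assume that $\alpha\ge d$ and that $A$ is large enough in terms of $d$. For $\mathcal U$ we assume $d\ge2$. The frontier bounds hold even if the noise law is known, and the noise bounds hold even if the frontier is known.*

*Proof Sketch.* We shift an exponential inefficiency, or add Gaussian noise to it, and imitate the result by a smooth density on $[0,\infty)$ built from Laguerre functions. For convex bodies we rotate a regular polygon. The full proof is in Appendix A.5.

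Thus locating the frontier to accuracy $\epsilon$ in $\mathcal F_s$ takes $\exp(\Theta(\epsilon^{-2/(3s+3)}))$ observations.

## 7 Algorithm for Pareto Front Recovery

For a scalar class, fix a countable subclass whose distribution functions $H_M$ are dense in the supremum norm. This is possible because they are continuous. Given an empirical distribution function $\hat H$, the **minimum-distance fit** $\hat M$ is the first member that minimizes $\|H_M-\hat H\|_\infty$ to within $1/n$. For every $M$ in the class,
$$\|H_{\hat M}-H_M\|_\infty\le2\|\hat H-H_M\|_\infty+1/n.\tag{3}$$

**Algorithm 1: Frontier Recovery by Scalarization**

1. **Input:** observations $Y_1,\dots,Y_n$ and a tolerance $t_n$.
2. Choose a $(\log n)^{-2}$-net $\mathcal N$ of size $O((\log n)^{2(d-1)})$. It covers the nonnegative unit vectors for $\mathcal P$, and all unit vectors for $\mathcal U$. Include the coordinate vectors and their normalized pairwise sums.
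3. For each $w\in\mathcal N$, compute the minimum-distance fit to $(w^\top Y_i)_{i\le n}$. Use $\mathcal E$ for $\mathcal P$, and $\mathcal E_b$ with the constants of Appendix A.4 for $\mathcal U$. Record $\hat\theta_w$ and $\hat\sigma_w^2$.
4. Set $\hat K=\{x:\|x\|\le A,\ w^\top x\le\hat\theta_w+t_n\text{ for all }w\in\mathcal N\}$, or $\{0\}$ if this set is empty.
5. Compute $\hat\Sigma$ from the $\hat\sigma^2_w$ by polarization.
6. **Output:** $\hat K$, $\hat D=\hat K-\mathbb R_+^d$ and $\hat\Sigma$.

**Proposition 7.1 (Convergence Guarantee).** *Let $t_n$ be a sufficiently large constant times the frontier rate in Theorem 6.1. Then Algorithm 1 attains the rates for $\mathcal P$ and $\mathcal U$ with probability at least $1-2|\mathcal N|e^{-2\sqrt n}$.*

### Computational Complexity

The algorithm solves polylogarithmically many scalar problems. For fixed $(\theta,\sigma)$, the minimum-distance criterion and the constraints are convex in $F$. We do not analyze a numerical implementation.

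## 8 Conclusion and Future Work

The resolution available at a one-sided boundary under Gaussian noise is $(\log n)^{-3/2}$, whether or not the noise level is known. For a sharp edge of smoothness $s$, the optimal errors are the powers $s+1$ and $s+2$ of this resolution. For convex fronts with regular edges, linear scalarization loses nothing in rate.

Two questions remain. The first is the optimal rate for smooth fronts in several dimensions, where curved scalarizations may outperform linear ones. The second is whether a similar gain survives when the shape of the noise law is also unknown.

# Technical Appendix

## A Proofs

### A.1 Proof of Theorem 5.2, Part 1

Label the models so that $\sigma_0\ge\sigma_1$. Let $Z,Z',Z''$ be standard normals, independent of each other and of the inefficiencies. Put
$$\epsilon=\theta_1-\theta_0,\qquad \tau=\sqrt{\sigma_0^2-\sigma_1^2},\qquad V_0=\epsilon+U_0+\tau Z,\qquad V_1=U_1 .$$
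Then $V_j+\sigma_1Z'$ has the law of $\theta_1-Y$ under $M_j$. Its distribution function $G_j$ therefore satisfies $\|G_0-G_1\|_\infty\le\eta$.

**Lemma A.1 (Removing the Common Noise).** *Let $\varphi$ be entire, with*
$$|\varphi(z)|+|\varphi'(z)|\le B(1+|z|)^{-2}e^{B|\operatorname{Im}\sqrt z|}.$$
*Then for $0<\rho\le1$, with $C$ depending only on $A$ and $B$,*
$$|\mathbb E\varphi(V_0/\rho)-\mathbb E\varphi(V_1/\rho)|\le C\sqrt\eta\,\exp(C\rho^{-2/3}).$$

*Proof.* Write $y_-=\max(-y,0)$ and $\gamma=1/(16A^2)$. We have
$$(\operatorname{Im}\sqrt z)^2=\tfrac12(|z|-\operatorname{Re}z)\le(\operatorname{Re}z)_-+|\operatorname{Im}z|.$$
Young's inequality gives $B\sqrt{x/\rho}\le\gamma x^2+C\rho^{-2/3}$ for $x\ge0$. Consequently $\psi(y)=\mathbb E\varphi((y+i\sigma_1Z'')/\rho)$ satisfies
$$|\psi(y)|+|\psi'(y)|\le C(1+|y|)^{-2}\exp(C\rho^{-2/3}+\gamma y_-^2).$$

The law of $Z'+iZ''$ is rotation invariant. The mean value property and Fubini's theorem thus give
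$$\mathbb E\psi(V_j+\sigma_1Z')=\mathbb E\varphi(V_j/\rho).$$

Since $U_j\ge0$ and $|\epsilon|\le2A$, we have $G_j(y)\le Ce^{-4\gamma y_-^2}$. Taking the geometric mean with the bound $\eta$ gives
$$|G_0(y)-G_1(y)|\le C\sqrt\eta\,e^{-2\gamma y_-^2}.$$
Integration by parts bounds the difference of expectations by $\int|\psi'|\,|G_0-G_1|$, which proves the lemma. ∎

**Lemma A.2 (Locating an Edge).** *Let $F_0$ satisfy (A2), and let $P(t)=\mathbb P(V_0\le t)$. Suppose that $r,p>0$ and $B\ge1$ satisfy, for all $\lambda\ge1$,*
$$\text{(a) }P(\lambda r)\le B\lambda^\alpha p,\qquad\text{(b) }P(Br)\ge p/B,\qquad\text{(c) }P(-\lambda r)\le B\lambda^{-\alpha-1}p.$$
*Then $\tau+|\epsilon|\le Cr$, with $C$ depending only on $A,\alpha,B$.*

*Proof.* We first bound $\tau$, and may assume $\tau>0$. Since $P$ is a Gaussian convolution, $e^{t^2/(2\tau^2)}P(t)$ is the Laplace transform of a positive measure. Hence
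$$q(\lambda)=\log P(\lambda r)+\frac{\lambda^2r^2}{2\tau^2}$$
is convex. Put $\Lambda=eB^2$. By (b) and (c), $P(-\Lambda r)\le P(Br)/e$.

Suppose $\tau\ge Tr$ for some $T>\Lambda$. On $[-\Lambda,T]$ the quadratic term of $q$ lies in $[0,1/2]$, so $q(B)-q(-\Lambda)\ge1/2$. Convexity, (a) and (b) give
$$\frac{T-B}{2(B+\Lambda)}\le q(T)-q(B)\le\log(B^2T^\alpha)+\frac12 .$$
This fails for a large enough constant $T$. Fix such a $T$. Then $\tau<Tr$.

Next put $x=\epsilon/r$ and $\xi=B-x+T|Z|$, and define $J(x)=\mathbb E[(1+\xi)^\alpha;\ \xi\ge0]$. By (A2),
$$P(Br)=\mathbb EF_0((B-x)r-\tau Z)\le AF_0(r)J(x).$$
Also $P((x+1)r)\ge F_0(r)/2$. Together with (b), these give
$$\frac1{2AB}\le\frac{P((x+1)r)}p\,J(x).$$

As $x\to+\infty$, the first factor is $O(x^\alpha)$ by (a), while $J(x)=O(e^{-cx^2})$. As $x\to-\infty$, the first factor is $O(|x|^{-\alpha-1})$ by (c), while $J(x)=O(|x|^\alpha)$. In both cases the product tends to zero, so $|x|\le C$. ∎

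*Proof of Part 1.* Fix an even integer $k\ge\alpha+2$, and let
$$g(z)=\Big(\frac{\sin\sqrt z}{\sqrt z}\Big)^{2k}.$$
This function is entire, nonnegative on $\mathbb R$, and at least $c$ on $[0,1]$. For $x\ge0$,
$$g(x)\le\min(1,x^{-k}),\qquad g(-x)\ge(1+x/4)^k.\tag{4}$$
For $j=0,1,2$ it also satisfies
$$|g^{(j)}(z)|\le C(1+|z|)^{-k}e^{2k|\operatorname{Im}\sqrt z|}.\tag{5}$$
The derivative bounds follow from Cauchy's estimate on unit discs, because $(\operatorname{Im}\sqrt z)^2$ is 1-Lipschitz.

Set $r=C_0L^{-3/2}$ and $p=F_1(r)$. Choose $C_0$ so large that Lemma A.1, applied to $g$ and $g^2$, has error at most $C\eta^{1/4}$ for all $\rho\in[r,1]$. By (A2), $p\ge r^\alpha/A^2$, so this error is $o(p)$ as $\eta\to0$.

By (4) and (A2),
$$cF_1(\rho)\le\mathbb Eg(U_1/\rho)\le F_1(\rho)+\sum_{j\ge0}2^{-jk}F_1(2^{j+1}\rho)\le CF_1(\rho).$$
The upper bound also holds for $g^2$. Transferring these bounds to $V_0$ gives
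$$cF_1(\rho)\le\mathbb Eg(V_0/\rho)\le CF_1(\rho)\quad(r\le\rho\le1),\qquad \mathbb Eg(V_0/r)^2\le Cp.\tag{6}$$

We now check the hypotheses of Lemma A.2.

For (a), note that $g\ge c$ on $(-\infty,1]$. If $\lambda r\le1$, then (6) gives $P(\lambda r)\le CF_1(\lambda r)\le C\lambda^\alpha p$. If $\lambda r>1$, the same chain holds because $F_1(1)\ge1/A$.

For (c), (4) and (6) give $(1+\lambda/4)^kP(-\lambda r)\le Cp$.

For (b), let $\Lambda\ge1$ and split $\mathbb Eg(V_0/r)$ at $V_0=\Lambda r$. Use Cauchy–Schwarz on the lower part, and (4) and (a) on dyadic intervals of the upper part. This gives
$$cp\le\sqrt{Cp\,P(\Lambda r)}+C\Lambda^{\alpha-k}p.\tag{7}$$
For a large constant $\Lambda$ it follows that $P(\Lambda r)\ge cp$.

Lemma A.2 applies with a large enough constant $B$ and yields $|\epsilon|+\tau\le Cr$. ∎

### A.2 Proof of Theorem 5.2, Part 2

The case $s=0$ follows from Part 1. Let $s>0$, and let $\pi_j$ be the Taylor polynomial of $f_j$ at zero of degree $\ell$. Its coefficients are bounded by $A$, and
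$$|f_j(u)-\pi_j(u)|\le Au^s\qquad(u\ge0).$$

**Test functions.** Take $g$ as above with $k\ge2\ell+5$, and put
$$\varphi_1(z)=g(z)(1+z^2Q_1(z)),\qquad\varphi_2(z)=g(z)(z+z^2Q_2(z)).$$
Choose the polynomials $Q_1,Q_2$, of degree at most $\ell$, so that
$$\int_0^\infty z^j\varphi_i(z)\,dz=0\qquad(0\le j\le\ell,\ i=1,2).\tag{8}$$
This is possible because the Gram matrix of $1,\dots,z^\ell$ for the weight $z^2g(z)$ on $[0,\infty)$ is positive definite. We have $\varphi_1(0)=1$, $\varphi_2(0)=0$ and $\varphi_2'(0)=1$.

Let $\varphi$ denote either function. By (5), it satisfies the hypothesis of Lemma A.1, and
$$|\varphi(z+\xi)|\le C(1+z)^{-\ell-3}e^{C|\xi|}\qquad(z\ge0,\ \xi\in\mathbb R).\tag{9}$$

**Comparison.** Let $\rho=TL^{-3/2}$, where $T$ is a large constant chosen below. Put
$$\xi=(\epsilon+\tau Z)/\rho,\qquad x=\mathbb E\xi=\epsilon/\rho,\qquad v=\mathbb E\xi^2=(\epsilon^2+\tau^2)/\rho^2 .$$
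Part 1 gives $v\le C/T^2\le1$. The implied constants below do not depend on $T$.

By (8) and (9),
$$\rho^{-1}\mathbb E\varphi(V_1/\rho)=\int_0^\infty\varphi(z)f_1(\rho z)\,dz=O(\rho^s).$$
Similarly,
$$\rho^{-1}\mathbb E\varphi(V_0/\rho)=\mathbb E\int_0^\infty\varphi(z+\xi)\pi_0(\rho z)\,dz+O(\rho^s).$$
Substitute $t=z+\xi$ and use (8). The inner integral becomes
$$-\int_0^\xi\varphi(t)\pi_0(\rho(t-\xi))\,dt=-f_0(0)\Big(\varphi(0)\xi+\tfrac12\varphi'(0)\xi^2\Big)+O\big((\rho\xi^2+|\xi|^3)e^{C|\xi|}\big).$$
Since $\xi$ is Gaussian with second moment $v\le1$, the remainder has expectation $O(\rho v+v^{3/2})$.

For large $T$ and small $\eta$, Lemma A.1 shows that the two normalized expectations differ by at most $C\eta^{1/4}/\rho\le\rho^s$. As $f_0(0)\ge1/A$, we obtain
$$\big|\varphi(0)x+\tfrac12\varphi'(0)v\big|\le C(\rho^s+\rho v+v^{3/2}).$$

**Conclusion.** Taking $\varphi=\varphi_2$ gives $v\le C\rho^s+C(\rho+\sqrt v)v$. Choose $T$ large and then $\eta$ small, so that the last term is at most $v/2$. Then $v\le C\rho^s$. Taking $\varphi=\varphi_1$ now gives $|x|\le C\rho^s$. Therefore $|\epsilon|\le C\rho^{s+1}$ and $\tau^2\le C\rho^{s+2}$. ∎

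### A.3 Proof of Theorem 5.2, Part 3

We repeat Appendix A.1 with polynomial test functions. Put $R=4A$.

**Removing the common noise.** Let $Q$ be a polynomial of degree at most $N$, where $N\ge1$, with $|Q|\le1$ on $[0,R]$. Bernstein's growth inequality and Cauchy's estimate give
$$|Q(z)|+|Q'(z)|\le(C(1+|z|))^N\qquad(z\in\mathbb C).$$
Thus $\psi(y)=\mathbb EQ(y+i\sigma_1Z'')$ satisfies $|\psi'(y)|\le(CN)^{N/2}(1+|y|)^N$.

The inefficiencies are now bounded, so $|G_0(y)-G_1(y)|\le C\sqrt\eta\,e^{-cy^2}$ on the whole line. The argument of Lemma A.1 gives
$$|\mathbb EQ(V_0)-\mathbb EQ(V_1)|\le\sqrt\eta\,(CN)^N.\tag{10}$$
Fix an even $k\ge\alpha+2$ and let $m=\lfloor c_1L/\log L\rfloor$. For small $c_1$, the right side of (10) is at most $\eta^{1/4}$ whenever $N\le2km$.

**Test functions.** For $2\le j\le m$, let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$\rho_j=\frac R{j^2},\qquad S_j(v)=\frac{1-T_j(1-2v/R)}{2v/\rho_j}.$$
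The polynomial $S_j$ has degree $j-1$ and satisfies
$$S_j(R\sin^2\vartheta)=\frac{\sin^2(j\vartheta)}{j^2\sin^2\vartheta}.$$
Hence $0\le S_j(v)\le\min(1,\rho_j/v)$ on $[0,R]$, and $S_j\ge4/\pi^2$ on $[0,\rho_j]$.

All derivatives of $T_j$ at $1$ are nonnegative, with $T_j'(1)=j^2$ and $T_j''(1)=j^2(j^2-1)/3$. It follows that $S_j(-\lambda\rho_j)\ge1+\lambda/4$ for $\lambda\ge0$.

So $S_j^k$ is nonnegative on $\mathbb R$, and on $(-\infty,R]$ it obeys the real-variable bounds used for $g(\cdot/\rho_j)$.

**Locating the edge.** Put $r=\rho_m$ and $p=F_1(r)$. By (10), the estimates (6) hold at $\rho=\rho_j$ with $S_j^k$ in place of $g(\cdot/\rho_j)$.

These estimates give (c) as before. They give (a) at the scales $\rho_j$, and hence at all scales, because consecutive ratios are at most $9/4$ and $\rho_2\ge1$.

For (b), apply (10) to $(v/R)^{2m}$. Since $0\le V_1\le R/2$,
$$\mathbb P(V_0>R)\le4^{-m}+\eta^{1/4}=o(p).$$
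Include the event $V_0>R$ in the Cauchy–Schwarz term of (7). This replaces $P(\Lambda r)$ by $P(\Lambda r)+o(p)$, so (b) follows.

Lemma A.2 gives $|\epsilon|+\tau\le Cr\le C(\log L/L)^2$. ∎

### A.4 Proofs of Theorem 6.1 and Proposition 7.1

**Scalar models.** By DKW and (3), the minimum-distance fit is $3n^{-1/4}$-close to the true model with probability at least $1-2e^{-2\sqrt n}$. On this event, Theorem 5.2 gives the stated errors. The errors are always bounded, so the same rates hold in expectation.

**Scalarized models.** In $\mathcal P$, the variable $w^\top Y$ follows a model in $\mathcal E$ for each unit $w\ge0$.

In $\mathcal U$, the gap $h_K(w)-w^\top X$ lies in $[0,2A]$ for each unit $w$. Shrink the cap of $K$ of depth $\lambda t$ by the factor $1/\lambda$ towards a maximizer of $w^\top x$. The image lies in the cap of depth $t$. Hence $F(\lambda t)\le\lambda^dF(t)$ and $F(1)\ge(2A)^{-d}$. The scalarized model therefore belongs to $\mathcal E_b$ with $\alpha=d$ and $(2A)^d$ in place of $A$.

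**Assembly.** By a union bound, all the fits are $3n^{-1/4}$-close to their true models with the probability stated in Proposition 7.1. On this event $|\hat\theta_w-h_K(w)|\le t_n$ for all $w\in\mathcal N$, so $K\subseteq\hat K$.

For $x\in\hat K$, the function $w\mapsto w^\top x-h_K(w)$ is $2A$-Lipschitz and is at most $2t_n$ on $\mathcal N$. By (1), the Hausdorff error is at most $2t_n+2A(\log n)^{-2}$.

For the covariance, let $w$ be the normalized sum of coordinate vectors $i\ne j$. Then
$$\Sigma_{ij}=w^\top\Sigma w-\tfrac12(\Sigma_{ii}+\Sigma_{jj}).$$
Every entry of $\hat\Sigma$ thus inherits the scalar variance rate. All errors are bounded off the good event, which gives the bounds in expectation. ∎

### A.5 Proof of Theorem 6.2

In this subsection put
$$m=\lceil5\log n\rceil,\qquad\kappa=16\sqrt{\log n},\qquad r=\frac1{\kappa m}\asymp(\log n)^{-3/2}.$$

**Lemma A.3 (Hiding a Shift or Extra Noise).** *Let $\epsilon,\tau\ge0$ satisfy $b:=\epsilon/r+\tau^2/r^2\le1/24$. There is a probability density $f_1(u)=ae^{-u}+\chi(u)$ on $[0,\infty)$ with*
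$$|a-1|\le3b,\qquad|\chi^{(i)}(u)|\le9b\,r^{-i}e^{-\kappa u/2}\quad(i\ge0),\tag{11}$$
*such that the laws of one observation under*
$$M_0=\big(0,\sqrt{1+\tau^2},\operatorname{Exp}(1)\big)\quad\text{and}\quad M_1=(\epsilon,1,f_1)$$
*are within total variation $O(n^{-2})$.*

*Proof.* Let $\nu(q)=\exp(-\epsilon q+\tau^2q^2/2)$. The variable $V_0=\epsilon+U_0+\tau Z$ has Laplace transform
$$\frac{\nu(q)}{1+q}=\frac a{1+q}+\Gamma(q),\qquad\text{where } a=\nu(-1),\quad\Gamma(q)=\frac{\nu(q)-\nu(-1)}{q+1}.$$
The function $\Gamma$ is entire. On the disc $|q|\le1/r$ we have $|\nu'|\le bre^b\le3br$. Hence $|\Gamma|\le3br$ there, and $|a-1|\le3b$.

Substitute $q=\kappa\zeta/(1-\zeta)$, so that $\zeta=q/(q+\kappa)$, and expand
$$(q+\kappa)\Gamma(q)=\sum_{j\ge0}a_j\zeta^j\qquad(|\zeta|<1).$$
The coefficients are real. For $|\zeta|\le t:=1-1/m$ we have $|q|\le1/r$, so the sum has modulus at most $3b/(m|1-\zeta|)$. Parseval's identity on $|\zeta|=t$ gives
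$$\sum_ja_j^2t^{2j}\le\frac{9b^2}{m^2(1-t^2)}\le\frac{9b^2}m.$$
Since $t^j\ge1/e$ for $j<m$, Cauchy–Schwarz yields $\sum_{j<m}|a_j|\le9b$. Cauchy's estimate on $|\zeta|=1/2$ also gives $|a_j|\le2^j$ for all $j$.

Define
$$\chi(u)=\sum_{j<m}a_je_j(\kappa u).$$
Then (2) proves (11). In particular $\tfrac12e^{-u}\le f_1(u)\le\tfrac32e^{-u}$.

By (2) again, the Laplace transforms of $V_0$ and $f_1$ differ by
$$\frac1{q+\kappa}\sum_{j\ge m}a_j\zeta^j .$$
This vanishes at $q=0$, so $f_1$ integrates to one. For $q=i\omega$ with $|\omega|\le\kappa/4$, we have $|\zeta|\le1/4$, and the difference is at most $2^{1-m}\le2n^{-3}$. For other real $\omega$ it is at most $2$.

Adding the common unit noise multiplies both transforms by $e^{-\omega^2/2}$. As $\kappa/4=4\sqrt{\log n}$, Plancherel's theorem bounds the $L^2$ distance between the observation densities by $Cn^{-3}$. Their $L^1$ distance on $[-n,n]$ is therefore $O(n^{-5/2})$. Each has mass $O(e^{-n/2})$ outside this interval. ∎

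**The class $\mathcal F_s$.** Apply Lemma A.3 with
$$(\epsilon,\tau^2)=(r^{s+1}/24,\,0)\qquad\text{or}\qquad(\epsilon,\tau^2)=(0,\,r^{s+2}/24).$$
In both cases $b=r^s/24$. If $s>0$, (11) bounds the derivatives of $\chi$ up to order $\ell$ by $3/8$, and gives
$$|\chi^{(\ell)}(u)-\chi^{(\ell)}(v)|\le\tfrac38r^{s-\ell}\min(2,|u-v|/r)\le\tfrac34|u-v|^{s-\ell}.$$
Together with $\tfrac12e^{-u}\le f_1\le\tfrac32e^{-u}$, this places both models in $\mathcal F_s$ for $A\ge4$.

The laws of $n$ observations are within total variation $O(1/n)$. The first pair has equal variances and the second has equal frontiers. Le Cam's bound proves both claims.

**The class $\mathcal P$.** Use the pairs above with $s=0$ in the first coordinate. Let the other coordinates of $X$ be negatives of independent standard exponentials, with independent unit noise. Then $K=\{(\theta_j,0,\dots,0)\}$.

The inefficiency vector has a density between $1/2$ and $3/2$ times $\exp(-\sum_iu_i)$, and the latter decreases along rays. For every unit $w\ge0$, the gap therefore satisfies
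$$F(\lambda t)\le3\lambda^dF(t),\qquad F(1)\ge\tfrac12(1-e^{-1/d})^d.$$
Both models lie in $\mathcal P$ when $\alpha\ge d$ and $A$ is large enough. Their sets $D$ are at Hausdorff distance $\epsilon$, and their covariances differ by $\tau^2$. The total variation distance is unchanged, so Le Cam's bound applies.

**The class $\mathcal U$.** Take $\Sigma=I$ and $N=\lceil10\log n/\log\log n\rceil$, so that $N!\ge n^8$ for large $n$. First let $d=2$. Let $K_0$ be a regular $N$-gon of circumradius $1/2$ centred at the origin, and let $K_1$ be its rotation by $\pi/N$. Their Hausdorff distance is at least
$$\tfrac12(1-\cos(\pi/N))\ge N^{-2}.$$

Identify the plane with $\mathbb C$. On either polygon, the mean of $z^j\bar z^{\,l}$ vanishes unless $N$ divides $j-l$. For $j+l<N$ only the terms with $j=l$ remain, and these are rotation invariant. All moments of degree below $N$ therefore agree, and the characteristic functions differ by at most $2\|\omega\|^N/N!$.

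By Plancherel's theorem, the squared $L^2$ distance between the observation densities is at most
$$C\int_{\mathbb R^2}\frac{\|\omega\|^{2N}}{(N!)^2}e^{-\|\omega\|^2}\,d\omega\le\frac{C}{N!}\le Cn^{-8}.$$
Truncating at radius $n$ shows that their total variation distance is $O(n^{-3})$. Le Cam's bound gives an error of at least $cN^{-2}$.

For $d>2$, take the product of each polygon with the same small cube. This changes neither distance. ∎

## B Extended Algorithm for Frontiers with Inputs

In production analysis the frontier depends on inputs. Suppose we observe independent pairs $(W_i,Y_i)$, where $W_i\in[0,1]^d$ has density at least $1/A$. Given $W_i=x$, let $Y_i$ follow a model $(\theta(x),\sigma(x),f_x)\in\mathcal F_s$. Assume that $\theta(\cdot)$ and $\sigma(\cdot)$ are Hölder continuous with exponent $\beta\in(0,1]$ and constant $A$. The density $f_x$ may depend on $x$ in any measurable way.

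**Proposition B.1.** *The minimax rates in supremum norm are $(\log n)^{-3(s+1)/2}$ for $\theta(\cdot)$ and $(\log n)^{-3(s+2)/2}$ for $\sigma^2(\cdot)$. The constants may also depend on $\beta$.*

*Proof.* Partition $[0,1]^d$ into $J^d$ equal cubes, with $J=\lceil n^{1/(2d)}\rceil$. In each cube, compute the minimum-distance fit in $\mathcal F_s$, using an arbitrary member if the cube is empty.

By Chernoff's bound and DKW, with probability at least $1-Ce^{-n^c}$ every cube contains at least $c\sqrt n$ observations, and its empirical distribution function is within $n^{-1/8}$ of its conditional one.

Fix a cube with centre $x_0$, and let $\bar f$ be the conditional average of $f_x$ over it. Assumption (A3) is preserved by averaging, so $M=(\theta(x_0),\sigma(x_0),\bar f)$ lies in $\mathcal F_s$. The Gaussian distribution function is uniformly Lipschitz in its mean and standard deviation when the latter is at least $1/A$. The conditional distribution function of $Y$ is therefore within $CJ^{-\beta}$ of $H_M$.

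By (3), the fit is $n^{-c}$-close to $M$. Theorem 5.2 gives the stated errors at $x_0$, and the parameters vary by $O(J^{-\beta})$ within the cube. Errors are bounded off the good event, which proves the upper bounds. The lower bounds follow from Theorem 6.2 by taking models that do not depend on $x$. ∎

## C Limitations

**Gaussian Noise.** The proofs use the Gaussian form of the noise and its independence from the inefficiency.

**Known Class Constants.** The estimators use $A$, $\alpha$ and $s$. We do not treat adaptation to them.

**Fixed Dimension.** The constants depend on $d$, and the size of the net is exponential in $d$.

**Asymptotic Rates.** We have not optimized constants or run experiments, and we make no claim of better accuracy at small sample sizes.

## D Broader Impact Statement

Frontier estimates are used to benchmark utilities, hospitals and schools. The lower bounds show that the attainable accuracy remains logarithmic in the sample size at every fixed smoothness level. Much narrower error bars must therefore rest on further assumptions about inefficiency, and those assumptions should be reported with the estimates.
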